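\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\Hr}{\mathbf{H}_r}
\newcommand{\He}{\mathbf{H}_e}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bF}{\boldsymbol{\Phi}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{Two-Way Public Discussion over the Multi-antenna Wiretap Channel:
The Best-Case Key Capacity and Conditions for One-Way Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
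The secret-key capacity of the multi-antenna Gaussian wiretap channel
with unlimited two-way public discussion depends on the correlation
between the noises at the two receivers. The least favorable
correlation is known to reduce it to the secrecy capacity. This paper
determines the other extreme. For arbitrary channel matrices and an
input covariance constraint, the maximum of the key capacity over the
noise correlation is the value of a concave log-determinant program.
It exceeds the secrecy capacity by at most $d$ bits per real channel
use, where $d$ is the smallest of the three numbers of antennas, and
this is sharp. The same converse gives the exact key capacity whenever
the joint noise covariance is nonsingular and satisfies one of two
explicit matrix conditions, neither of which requires a Markov chain.
For a single-antenna eavesdropper and nonsingular noise, these
conditions are also necessary for the rates $I(X;Y)-I(X;Z)$ and
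$I(X;Y)-I(Y;Z)$, respectively, to be optimal among all interactive
protocols. The results hold for Gaussian sources as well. The capacity
at a general correlation remains open.
\end{abstract}

\section{Introduction}

A transmitter with $n_t$ antennas is heard by a legitimate receiver
with $n_r$ antennas and by an eavesdropper with $n_e$ antennas:
\begin{equation}
\begin{array}{lll}
Y_m & = & \Hr X_m+W_{r,m} \\
Z_m & = & \He X_m+W_{e,m}.
\end{array}
\label{eq:channel}
\end{equation}
The matrices $\Hr$ and $\He$ are real and constant. The noise pairs
$(W_{r,m},W_{e,m})$ are jointly Gaussian and i.i.d.\ in $m$. Each of
the two noise vectors is standard normal, and their correlation
$\bF=E[W_rW_e^t]$ may be any matrix of operator norm $\|\bF\|\leq1$.
All parameters are public. For a given $\bS\succ0$, the input must
satisfy
\begin{equation}
\frac1n\sum_{m=1}^nE[X_mX_m^t]\preceq\bS. \label{eq:constraint}
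\end{equation}
Throughout, $\bM\succeq0$ means that $\bM$ is \emph{symmetric} and
positive semidefinite, and logarithms are natural.

The secrecy capacity under a total power constraint was found by
Khisti and Wornell \cite{KW} and by Oggier and Hassibi \cite{OH}. Liu
and Shamai \cite{LS} found it under a covariance constraint, by
enhancing the legitimate receiver until the channel becomes degraded.
Their expression evaluates to \cite{LLPS}
\begin{equation}
C_s=\frac12\sum_i\max\{\log\lambda_i,0\}, \label{eq:cs}
\end{equation}
where the $\lambda_i$ are the eigenvalues of $\bP_e^{-1}\bP_r$, with
$\bP_r=\bI+\bS^{1/2}\Hr^t\Hr\bS^{1/2}$ and
$\bP_e=\bI+\bS^{1/2}\He^t\He\bS^{1/2}$. The correlation $\bF$ plays no
role here.

It does play a role once the legitimate terminals can talk in public,
as in the model of Maurer \cite{Maurer} and Ahlswede and Csisz\'ar
\cite{AC}. The two terminals hold independent private randomness.
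Before, between and after the $n$ channel uses, they exchange any
finite number of finite-valued messages over an authenticated channel
that the eavesdropper also hears. The inputs may depend on earlier
messages. Let $F$ be the transcript. A rate $R$ is achievable if the
terminals can produce keys $K$ and $K'$ in a set of size
$\lceil e^{nR}\rceil$ such that $\Pr(K\neq K')\to0$ and
$H(K|Z^n,F)/n\to R$. The supremum of these rates is the key capacity
$C=C(\bF)$.

In the \emph{source model}, the inputs are instead i.i.d.\
$\mathcal N(0,\bS)$. Up to linear changes of $Y$ and $Z$, this covers
every centered Gaussian triple in which $(X,Y)$ and $(X,Z)$ have
nonsingular covariances. All our upper bounds allow adaptive inputs,
and all our protocols use i.i.d.\ Gaussian inputs. The theorems
therefore hold in both models. Unless stated otherwise, single-letter
quantities are evaluated at $X\sim\mathcal N(0,\bS)$.

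A single forward or backward message achieves the rate
\begin{equation}
R_f=I(X;Y)-I(X;Z)\qquad\mbox{or}\qquad R_b=I(X;Y)-I(Y;Z),
\end{equation}
and $C\leq\min\{I(X;Y),I(X;Y|Z)\}$ \cite{Maurer,AC}. These bounds meet
when the three variables form a Markov chain. This includes the case
of independent noises, treated for multiple antennas in \cite{WBS}.
The Sato-type converse of \cite{KW} shows that, under a total power
constraint, the bound $I(X;Y|Z)$ falls to the secrecy capacity at the
least favorable $\bF$. Liu and Shamai \cite{LS} single out this
coincidence as surprising. It implies that public discussion is
worthless at that correlation, and it raises two questions. How much
can discussion be worth at other correlations? And at which
correlations are the simple one-way rates already optimal?

The difficulty is that the key capacity with interaction is known for
few distributions other than Markov chains; see \cite{AG} for a recent
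account. The Gaussian results of Watanabe and Oohama \cite{WO} are
restricted to one-way discussion. Those of Liu, Cuff and Verd\'u
\cite{LCV} allow interaction, but give the eavesdropper no observation
of its own.

We answer the first question for arbitrary channel matrices by
computing $\max_{\bF}C(\bF)$ (Theorem~2). For the second, assume that
$\|\bF\|<1$. We give sufficient conditions for $C=R_f$ and for $C=R_b$
with any numbers of antennas (Theorem~1), and we prove that they are
necessary when $n_e=1$ (Theorem~3). When $n_t=1$ or $n_r=1$, this
determines the capacity on a set of channels with nonempty interior.
We do not determine $C(\bF)$ for every $\bF$, even in the scalar case.

The converse starts from the auxiliary-receiver bound of Gohari and
Anantharam \cite{GA}. The new step is to construct an auxiliary
receiver from the Lagrange multiplier of a determinant maximization.
The idea of choosing a Gaussian auxiliary that makes two vectors
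conditionally independent is due to Ozarow \cite{Ozarow}, and its
vector form to Wang and Viswanath \cite{WV}, both for multiple
descriptions. The necessity proof uses public selection of samples,
which goes back to \cite{Maurer}. It was applied to Gaussian noise in
\cite{NWMU}, and used in \cite{GGK} to decide when the capacity is
positive. Here it has to improve on a rate that is already positive.

\section{Capacity Characterization via an Eavesdropper Enhancement Argument}
\subsection{Capacity results}

We use the bound of \cite{GA} in the following form. Let
$\bLam\succeq0$, and let $\zeta\sim\mathcal N(0,\bLam)$ be independent
of everything else. Let
\begin{equation}
J=T+\zeta+\bM Z, \label{eq:J}
\end{equation}
where $\bM$ is a matrix and $T$ is a linear function of $(X,Y)$ with
values in the range of $\bLam$. If $I(Y;J|X)<\infty$, then
\begin{equation}
C\leq I(X;Y|J)+I(X,Y;J|Z). \label{eq:GA}
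\end{equation}
Appendix~A gives a proof that covers continuous alphabets and the
constraint \eqref{eq:constraint}.

To treat both directions at once, let $(A,B)$ be either $(Y,X)$ or
$(X,Y)$, so that $A$ belongs to the terminal that speaks.
\emph{Whenever $A=X$, we assume that $\|\bF\|<1$.} Multiply $A$ by
$\Cov(A|B)^{-1/2}$, which changes no mutual information. Then
\begin{equation}
A=E[A|B]+N,\qquad Z=E[Z|B]+\bD N+N', \label{eq:decomp}
\end{equation}
where $B$, $N$ and $N'$ are independent and $N$ is standard normal.
For a square matrix $\bO$ with $\|\bO\|\leq1$, define
\begin{equation}
A_{\bO}=E[A|B]+\bO N+(\bI-\bO\bO^t)^{1/2}N'',
\end{equation}
where $N''$ is a further independent standard normal vector. The pair
$(A_{\bO},B)$ has the same law as $(A,B)$, but its correlation with
$Z$ is different. Write $\bK_{\bO}=\Cov(A_{\bO}|Z)$ and
$E[A_{\bO}|Z]=\bL_{\bO}Z$, and put
\begin{equation}
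R_A(\bO)=I(A;B)-I(A_{\bO};Z)=\frac12\log\det\bK_{\bO}.
\end{equation}
Thus $R_X(\bI)=R_f$ and $R_Y(\bI)=R_b$. More generally, $R_Y(\bO)$ is
the backward rate of the channel with noise correlation $\bO\bF$.

We begin with a sufficient condition.

\medskip
\noindent\textbf{Theorem 1:} Suppose that $\|\bO\|\leq1$, that
$\bK_{\bO}\succ0$, and that some $\bLam\succeq0$ satisfies
\begin{equation}
\begin{array}{rll}
\bLam\bO & = & -\bK_{\bO}^{-1}\bL_{\bO}\bD \\
\bLam(\bI-\bO\bO^t) & = & 0.
\end{array}
\label{eq:kkt}
\end{equation}
Then $C\leq R_A(\bO)$. In particular, let $\|\bF\|<1$, and let $\bTh$
be the upper right $n_r\times n_e$ block of the inverse covariance
matrix of $(Y,Z)$. Then
\begin{eqnarray}
\He^t(\bF^t\Hr-\He)\succeq0 & \Longrightarrow & C=R_f, \label{eq:condf}\\
\bTh\bF^t\succeq0 & \Longrightarrow & C=R_b. \label{eq:condb}
\end{eqnarray}

The Markov chains $X-Y-Z$ and $Y-X-Z$ correspond to $\He=\bF^t\Hr$ and
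$\bF=0$, where the respective matrices vanish. If $n_t=1$, the
condition in \eqref{eq:condf} is one linear inequality in $\bF$. If
$n_r=1$, the condition in \eqref{eq:condb} reads
\[
(\Hr\bS\He^t+\bF)(\bI+\He\bS\He^t)^{-1}\bF^t\leq0,
\]
which describes a solid ellipsoid with $0$ and $-\Hr\bS\He^t$ as
opposite points. When the speaking terminal has several antennas, the
symmetry required in these conditions is a real restriction.

\emph{Proof of Theorem 1:} Write $\bK=\bK_{\bO}$ and $\bL=\bL_{\bO}$.
In \eqref{eq:J}, choose
\[
T=\bLam\left(E[A|B]+\bO N\right),\qquad \bM=\bK^{-1}\bL.
\]
Since $N=A-E[A|B]$, the vector $T$ is a linear function of $(X,Y)$.
The resulting $J$ has three properties.

First, the coefficient of $N$ in $J$ is $\bLam\bO+\bK^{-1}\bL\bD=0$.
So $J$ is a function of $(B,N',\zeta)$. Both $A-E[A|B]$ and
$A_{\bO}-E[A|B]$ are therefore standard normal and independent of
$(B,J)$, and
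\begin{equation}
I(X;Y|J)=I(A_{\bO};B|J)=h(A_{\bO}|J)-h(N). \label{eq:p1}
\end{equation}

Second, the last equation in \eqref{eq:kkt} gives
$\bLam(\bI-\bO\bO^t)^{1/2}=0$. Hence $T=\bLam A_{\bO}$, and
\begin{equation}
I(X,Y;J|Z)=I(T;T+\zeta|Z)=I(A_{\bO};J|Z)
=h(A_{\bO}|Z)-h(A_{\bO}|J,Z). \label{eq:p2}
\end{equation}

Third, let $\tilde A=A_{\bO}-\bL Z$, which has covariance $\bK$ and is
independent of $Z$. Then
\[
J=\bLam\tilde A+\zeta+(\bLam+\bK^{-1})\bL Z,\qquad
(\bLam+\bK^{-1})A_{\bO}-J=\bK^{-1}\tilde A-\zeta.
\]
The vector $\bK^{-1}\tilde A-\zeta$ is uncorrelated with $Z$. Its
cross-covariance with $J$ is $\bK^{-1}\bK\bLam-\bLam=0$. Since
$\bLam+\bK^{-1}$ is invertible, $A_{\bO}$ is a linear function of $J$
plus a vector independent of $(J,Z)$. Thus
\begin{equation}
h(A_{\bO}|J,Z)=h(A_{\bO}|J). \label{eq:p3}
\end{equation}

The hypothesis of \eqref{eq:GA} holds. If $A=Y$, the first property
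gives $I(Y;J|X)=0$. If $A=X$, then $\|\bF\|<1$ and
$I(Y;J|X)\leq I(Y;Z|X)+I(Y;T+\zeta|X,Z)<\infty$. Substituting
\eqref{eq:p1}--\eqref{eq:p3} in \eqref{eq:GA} yields
\[
C\leq h(A_{\bO}|Z)-h(N)=R_A(\bO).
\]

At $\bO=\bI$, the system \eqref{eq:kkt} asks only that
\begin{equation}
-\bK^{-1}\bL\bD\succeq0, \label{eq:inv}
\end{equation}
and the bound $R_A(\bI)$ is achievable. Here $-\bK^{-1}\bL$ is the
upper right block of the inverse covariance of $(A,Z)$, and $\bD$ is
the coefficient of $A$ in $E[Z|A,B]$. Invertible linear changes of
$A$, $B$ and $Z$ alter the product of these two matrices only by a
congruence. We may therefore check \eqref{eq:inv} in the original
coordinates, where $E[Z|X,Y]=(\He-\bF^t\Hr)X+\bF^tY$. The block is
$-\He^t$ for $A=X$ and $\bTh$ for $A=Y$. This gives \eqref{eq:condf}
and \eqref{eq:condb}. \hfill$\blacksquare$

\medskip
The equations \eqref{eq:kkt} are the Karush-Kuhn-Tucker conditions for
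maximizing $R_A$. They therefore have a solution for every channel,
which leads to the main result.

\medskip
\noindent\textbf{Theorem 2:} Let $\Hr$, $\He$ and $\bS\succ0$ be
arbitrary.
\begin{enumerate}
\item For $A=Y$, and also for $A=X$ if $\|\bF\|<1$,
\begin{equation}
C(\bF)\leq\max_{\|\bO\|\leq1}R_A(\bO). \label{eq:bound}
\end{equation}
\item For every $\kappa\in[0,1]$,
\begin{equation}
\max_{\|\bF\|\leq\kappa}C(\bF)=\max_{\|\bF\|\leq\kappa}\;
\frac12\log\frac{\det\begin{pmatrix}
\bI+\Hr\bS\Hr^t & \Hr\bS\He^t+\bF\\
\He\bS\Hr^t+\bF^t & \bI+\He\bS\He^t\end{pmatrix}}
{\det(\bI+\He\bS\He^t)}. \label{eq:best}
\end{equation}
At every maximizer of the right-hand side, $C=R_b$.
\item With $d=\min\{n_t,n_r,n_e\}$, every $\bF$ satisfies
\begin{equation}
C_s\leq C(\bF)\leq C_s+d\log2. \label{eq:gap}
\end{equation}
For no choice of $(n_t,n_r,n_e)$ can $d\log2$ be replaced by a smaller
constant.
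\end{enumerate}

The objective on the right of \eqref{eq:best} is concave in $\bF$. At
$\kappa=0$, the formula is the known capacity for independent noises.
At $\kappa=1$, it is the counterpart of the minimization in \cite{KW}:
it is the least upper bound on the key capacity that can be stated in
terms of the two marginal channels.

\emph{Proof of Theorem 2:} Let $\bO$ maximize $\det\bK_{\bO}$ over the
compact convex set $\|\bO\|\leq1$. The zero matrix gives a determinant
of at least one, so $\bK_{\bO}\succ0$. The covariances of $A_{\bO}$
and $Z$ do not depend on $\bO$, and their cross-covariance is a
constant plus $\bO\bD^t$. Differentiating the Schur complement shows
that the gradient of $R_A$ at $\bO$ is
\[
\bGam=-\bK_{\bO}^{-1}\bL_{\bO}\bD.
\]
First-order optimality says that $\bO$ maximizes $\Tr(\bGam^t\bO')$
over $\|\bO'\|\leq1$. Take a singular value decomposition
$\bGam=\sum_is_iu_iv_i^t$ with all $s_i>0$. The maximum equals
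$\sum_is_i$, which forces $u_i^t\bO v_i=1$ for every $i$. As
$\|\bO\|\leq1$, it follows that $\bO v_i=u_i$ and $\bO^tu_i=v_i$. So
$\bLam=\sum_is_iu_iu_i^t$ solves \eqref{eq:kkt}, and Theorem~1 gives
\eqref{eq:bound}.

The objective in \eqref{eq:best} is
$R_b(\bF)=\frac12\log\det\Cov(Y|Z)$. If $\|\bF\|\leq\kappa$, then
$\|\bO\bF\|\leq\kappa$, so \eqref{eq:bound} gives
\[
C(\bF)\leq\max_{\|\bO\|\leq1}R_b(\bO\bF)
\leq\max_{\|\bF'\|\leq\kappa}R_b(\bF').
\]
Since $R_b$ is achievable, equality holds when $\bF$ maximizes the
last expression. This proves the second part.

For the third part, absorb $\bS^{1/2}$ into the channel matrices, so
that $\bS=\bI$. Choose a basis that diagonalizes the two quadratic
forms $\bP_r=\Cov(X|Y)^{-1}$ and $\bP_e=\Cov(X|Z)^{-1}$. Let $U$
consist of those coordinates of $X$ in which $\bP_r$ has the larger
entry. One forward message achieves
$I(U;Y)-I(U;Z)=h(U|Z)-h(U|Y)=C_s$. Let $\tilde\bP$ be the form whose
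entries in this basis are the larger of the two. It plays the role of
the enhanced receiver of \cite{LS}, and satisfies
\[
\tilde\bP\succeq\bP_r,\qquad \tilde\bP\succeq\bP_e,\qquad
\det\tilde\bP=e^{2C_s}\det\bP_e.
\]

We use the following consequence of the Courant-Fischer theorem twice.
Suppose that $0\preceq\bM_1\preceq2\bM_0$, that $\bM_0\succ0$, and
that $v^t\bM_1v\leq v^t\bM_0v$ on a subspace of codimension at most
$d$. Then $\det\bM_1\leq2^d\det\bM_0$, because at most $d$ eigenvalues
of $\bM_0^{-1}\bM_1$ exceed one and none exceeds two.

Put $\bL_*=\Hr\He^t(\bI+\He\He^t)^{-1}$ and
$\bK_*=\bI+\Hr\bP_e^{-1}\Hr^t$. These are the regression matrix and
the error covariance of $Y$ given $Z$ when $\bF=0$. For general $\bF$,
\[
\Cov(Y|Z)\preceq\Cov(Y-\bL_*Z)=\bK_*-\bF\bL_*^t-\bL_*\bF^t.
\]
The right-hand side remains positive semidefinite when $\bF$ is
replaced by $-\bF$, so it is at most $2\bK_*$. As a quadratic form, it
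agrees with $\bK_*$ on $\ker\bL_*^t$, which has codimension at most
$d$. Hence
\[
e^{2R_b(\bF)}\leq2^d\det\bK_*
=2^d\,\frac{\det(\bI+\Hr^t\Hr+\He^t\He)}{\det\bP_e}.
\]
The matrix in the numerator is at most $\bP_r+\bP_e\preceq2\tilde\bP$.
Its quadratic form is bounded by that of $\tilde\bP$ on $\ker\Hr$ and
on $\ker\He$, and one of these kernels has codimension at most $d$. So
the numerator is at most $2^d\det\tilde\bP$, and
$R_b(\bF)\leq C_s+d\log2$ for every $\bF$. With \eqref{eq:best}, this
proves \eqref{eq:gap}.

Finally, take $\Hr=\He=\bI_d$, $\bS=P\bI$ and $\bF=-\bI_d$, padding
the channel and correlation matrices with zeros if necessary. Then
$C_s=0$, while $R_b=\frac d2\log\frac{4P}{P+1}$ tends to $d\log2$ as
$P\to\infty$. \hfill$\blacksquare$

\medskip
For an eavesdropper with one antenna, the conditions of Theorem~1
cannot be weakened.

\medskip
\noindent\textbf{Theorem 3:} Let $n_e=1$ and $\|\bF\|<1$, with $n_t$
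and $n_r$ arbitrary. Then $C=R_f$ if and only if
\begin{equation}
\He=\xi\,\bF^t\Hr\quad\mbox{for some }\xi\in[0,1], \label{eq:iff}
\end{equation}
and $C=R_b$ if and only if $\bTh\bF^t\succeq0$.

\medskip
\emph{Proof of Theorem 3:} Let $g=\He^t$ and $v=\Hr^t\bF-g$. Both
\eqref{eq:iff} and the condition $gv^t\succeq0$ in \eqref{eq:condf}
say that either $g=0$ or $v$ is a nonnegative multiple of $g$. So
sufficiency follows from Theorem~1.

Suppose that \eqref{eq:iff} fails. If $\Hr=0$, then $R_f<0\leq C$.
Otherwise, the set of vectors $u$ with $g^tu>0$ and $v^tu<0$ is open
and nonempty, so it contains a vector with $\Hr u\neq0$. After
scaling,
\begin{equation}
\|\Hr u\|=1,\qquad\gamma:=\He u>0,\qquad r:=\bF^t\Hr u<\gamma.
\label{eq:u}
\end{equation}
Appendix~B shows that under \eqref{eq:u}, a protocol for the source
model achieves a rate above $R_f$. Thus
\begin{equation}
C>R_f. \label{eq:strict}
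\end{equation}

The source model is symmetric in $X$ and $Y$. Since $(X,Y,Z)$ has a
nonsingular covariance, the triple $(Y,X,Z)$ can also be put in the
form \eqref{eq:channel}, with a noise correlation of norm less than
one. By the invariance of \eqref{eq:inv}, the forward condition for
that triple is $\bTh\bF^t\succeq0$. If it fails, the same protocol
achieves more than $R_b$. If it holds, Theorem~1 applies.
\hfill$\blacksquare$

\medskip
With one antenna at each terminal, the result can be stated in terms
of the three correlation coefficients.

\medskip
\noindent\textbf{Corollary 1:} Let $X$, $Y$ and $Z$ be scalars with a
nonsingular joint covariance, and suppose that
$R_1=\max\{R_f,R_b\}>0$. Then $C=R_1$ if and only if
\begin{equation}
\min\{\rho_{XZ}^2,\rho_{YZ}^2\}\leq\rho_{XY}\rho_{XZ}\rho_{YZ}.
\label{eq:scalar}
\end{equation}
Otherwise $R_1<C<R_1+\frac12\log\frac43$, so the gap is below $0.21$
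bit.

\medskip
\emph{Proof of Corollary 1:} Let $\tau$ be the right-hand side of
\eqref{eq:scalar}. For $A=X$, the number $\bL$ has the sign of
$\rho_{XZ}$, and $\bD$ has the sign of $\rho_{XZ}-\rho_{XY}\rho_{YZ}$.
So \eqref{eq:inv} reads $\rho_{XZ}^2\leq\tau$. For $A=Y$, it reads
$\rho_{YZ}^2\leq\tau$. The first claim now follows from Theorem~3.

Suppose that \eqref{eq:scalar} fails. Since $R_1>0$, we have
$\rho_{XY}^2>\min\{\rho_{XZ}^2,\rho_{YZ}^2\}$. So all three squared
correlations exceed $\tau$, and in particular $\tau\neq0$. Consider a
positive definite $3\times3$ matrix with unit diagonal whose three
off-diagonal entries have a negative product. One of these entries has
magnitude below $\frac12$, since otherwise the determinant would be at
most $1-\frac34-\frac14=0$.

If $\tau<0$, apply this fact to the correlation matrix. It gives
\[
C-R_1\leq I(X;Y)-R_1=\min\{I(X;Z),I(Y;Z)\}<\tfrac12\log\tfrac43.
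\]
If $\tau>0$, each partial correlation has the sign of the
corresponding correlation. The fact then applies to the normalized
inverse covariance, whose off-diagonal entries are the negatives of
the partial correlations. So the smallest of the three conditional
mutual informations is below $\frac12\log\frac43$. Now
\[
C-R_1\leq I(X;Y|Z)-R_1=\min\{I(X;Z|Y),I(Y;Z|X)\},
\]
and this is the smallest of the three because $R_1>0$.
\hfill$\blacksquare$

\subsection{Physical intuition}

Liu and Shamai \cite{LS} leave the eavesdropper untouched, since
helping it may lower the capacity and so spoil an upper bound. In the
proof of Theorem~1, it is the eavesdropper who receives the extra
signal $J$, and the second term of \eqref{eq:GA} compensates for the
damage. The compensation is exact because, at $\bO=\bI$, three Markov
chains hold together:
\begin{enumerate}
\item $A-B-J$, so the key capacity against $J$ is $I(A;B)-I(A;J)$;
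\item $A-J-Z$, so the extra leakage about $A$ is $I(A;J|Z)$;
\item $B-(A,Z)-J$, so nothing beyond this leakage has to be
compensated.
\end{enumerate}
For other channels, the proof first changes the noise of the speaking
terminal to the version that is best hidden from the eavesdropper.
Optimality of that version supplies the signal $J$. The two terms of
\eqref{eq:GA} do not register the change, so the bound also applies to
the original channel.

Consider the scalar channel with gains $1$ and $\gamma\in(0,1)$, power
$P$, and noise correlation $r\in(-1,1)$. It is physically degraded
only at $r=\gamma$. By Theorem~3, public discussion adds nothing to
the secrecy capacity exactly when $r\geq\gamma$, although $I(X;Y|Z)$
diverges as $r\to1$. The rate $R_b$ is optimal exactly when
$-\gamma P\leq r\leq0$. As $P\to\infty$, the capacities at the least
favorable correlation, at independent noises and at the most favorable
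correlation tend to
\[
\log\frac1\gamma,\qquad\frac12\log\Big(1+\frac1{\gamma^2}\Big),\qquad
\log\Big(1+\frac1\gamma\Big).
\]
These are the logarithms of the $\ell_\infty$, $\ell_2$ and $\ell_1$
norms of the vector $(1,1/\gamma)$.

The threshold $r=\gamma$ has an operational explanation. Suppose that
the input is known to be $\pm a$ for a large $a$. The receiver selects
samples so that a small fraction $p$ of them have $Y$ near zero. On
those samples it cannot tell the sign of the input, while an
eavesdropper with $0<r<\gamma$ can. If $p\gg e^{-\gamma^2a^2/2}$, the
eavesdropper is then better informed than the receiver on the selected
samples, and it pays to leave them out of the key. If also
$p\ll e^{-r^2a^2/2}$, the selection is almost invisible in the
eavesdropper's noise, and announcing it costs almost nothing. For
$r<\gamma$, both requirements can be met. Appendix~B makes this
precise.

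\begin{appendix}
\section{Proof of Inequality \eqref{eq:GA}}

The argument follows \cite{GA}. Fix a protocol, and define
$J_m=T_m+\zeta_m+\bM Z_m$ by the linear rule \eqref{eq:J}, with
i.i.d.\ $\zeta_m$. Let $M_t$ and $M_r$ be the private randomness of
the transmitter and the receiver. Let $V_m=(M_r,Y^m)$. Let $F_m$ be
the transcript up to the end of the discussion that follows channel
use $m$, so that $F=F_n$, and let $F_0$ be the initial discussion. The
input $X_m$ is a function of $(M_t,F_{m-1})$. The keys $K$ and $K'$
are functions of $(M_t,F)$ and $(V_n,F)$, and $F$ is a function of
$(M_t,V_n)$. By Fano's inequality,
\begin{eqnarray}
H(K|Z^n,F) & \leq & H(K|J^n,F)+I(K;J^n|Z^n,F) \nonumber\\
& \leq & I(M_t;V_n|J^n,F)+I(M_t,V_n;J^n|Z^n)+o(n). \label{eq:a1}
\end{eqnarray}

Put $\delta_m=I(M_t;V_m|J^m,F_m)$. Each message is a function of the
earlier transcript and one of the two arguments of this mutual
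information, so conditioning on it cannot increase the mutual
information. Hence $\delta_0=0$ and
\begin{eqnarray*}
\delta_m & \leq & I(M_t;V_{m-1}|J^m,F_{m-1})
+I(M_t;Y_m|V_{m-1},J^m,F_{m-1})\\
& \leq & I(M_t,J_m;V_{m-1}|J^{m-1},F_{m-1})
+h(Y_m|J_m)-h(Y_m|X_m,J_m)\\
& = & \delta_{m-1}+h(Y_m|J_m)-h(Y|X,J).
\end{eqnarray*}
We used the fact that $(Y_m,J_m)$ is a linear function of $X_m$ plus
fresh noise. For the same reason, $h(Y|X,J)$ does not depend on the
input law. It is finite because $I(Y;J|X)<\infty$.

The sequence $T^n$ is a function of $(M_t,V_n)$, and $\zeta^n$ is
independent of $(M_t,V_n,Z^n)$. Taking differential entropies on the
range of $\bLam$, we get
\[
I(M_t,V_n;J^n|Z^n)\leq
\sum_{m=1}^n\left[h(T_m+\zeta_m|Z_m)-h(\zeta)\right].
\]
If $\bLam=0$, both sides are zero.

Let $\mathbf EJ=E[Y|J]$ be the linear estimator for the input
$\mathcal N(0,\bS)$. The second-moment matrix of $Y_m-\mathbf EJ_m$ is
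an affine and nondecreasing function of $E[X_mX_m^t]$. The Gaussian
entropy bound, the concavity of $\log\det$ and \eqref{eq:constraint}
give
\[
\frac1n\sum_{m=1}^nh(Y_m|J_m)
\leq\frac1n\sum_{m=1}^nh(Y_m-\mathbf EJ_m)\leq h(Y|J).
\]
In the same way, $\frac1n\sum_mh(T_m+\zeta_m|Z_m)\leq h(T+\zeta|Z)$.
Substituting these bounds in \eqref{eq:a1} and dividing by $n$ proves
\eqref{eq:GA}.

\section{Proof of Inequality \eqref{eq:strict}}

We use the interactive lower bound of \cite[Part~I, Theorem~7]{GA},
restated in \cite{GGK}. Let $U_1,\ldots,U_k$ be finite-valued.
Suppose that each $U_i$ is generated by one terminal from its own
observation and $U^{i-1}$, and let $B_i$ be the observation of the
other terminal. Then the rate
\begin{equation}
\sum_{i=1}^k\left[I(U_i;B_i|U^{i-1})-I(U_i;Z|U^{i-1})\right]
\label{eq:lower}
\end{equation}
is achievable. The protocol conveys each sequence $U_i^n$ by
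Slepian-Wolf binning at a rate just above $H(U_i|B_i,U^{i-1})$, and
then hashes all the sequences into a key. Both steps need only the law
of large numbers for the conditional log-probabilities of
finite-valued variables, so the observations may be continuous. In the
last step of each protocol below, we use a continuous variable in
place of $U_i$. This stands for a limit of increasingly fine
quantizations, along which the (finite) mutual informations converge.

Take $u$, $\gamma$ and $r$ from \eqref{eq:u}, and set
\[
Y_1=(\Hr u)^tY,\qquad W=(\Hr u)^tW_r,\qquad W_e=rW+\sigma N_0.
\]
Here $\sigma=\sqrt{1-r^2}>0$, and $W$ and $N_0$ are independent
standard normal variables.

Both protocols begin with a bit $U$ that the transmitter generates
from $X$. It is chosen so that, given $U=1$,
\[
X=uX_1+\Delta.
\]
The scalar $X_1$ has a prescribed law with bounded support, and
$\Delta$ is independent of $X_1$ and uniform on the centered ball of
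radius $\eta$. This law of $X$ has a bounded density with compact
support, so rejection sampling from $\mathcal N(0,\bS)$ produces it
with some probability $q=\Pr(U=1)>0$. Probabilities and information
quantities given $U=1$ carry the subscript $0$. Given $U=1$,
\[
Y_1=X_1+\Delta_1+W,\qquad Z=\gamma X_1+\Delta_2+W_e,
\]
where $\Delta_1=(\Hr u)^t\Hr\Delta$ and $\Delta_2=\He\Delta$. Put
$e(\eta)=\|\Hr\|^2\eta^2/2$, which is an upper bound on
$I(\Delta;\Hr\Delta+W_r)$.

\medskip
\emph{Case 1: $r\leq0$.} Let $X_1$ be uniform on $[-a,a]$. If $U=0$,
the next variable in \eqref{eq:lower} is $X$, from the transmitter. If
$U=1$, it is $Y_1$, from the receiver. Using $X$ in both branches
would give $R_f$, so the rate is
\begin{equation}
R_f+q\left[I_0(X;Z)-I_0(Y_1;Z)-I_0(X;Y|Y_1)\right]. \label{eq:b1}
\end{equation}
The component of $Y$ orthogonal to $\Hr u$ depends on $X$ only through
$\Delta$, and its noise is independent of $W$. Hence
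$I_0(X;Y|Y_1)\leq e(\eta)$. Moreover,
\begin{eqnarray*}
I_0(X;Z)-I_0(Y_1;Z) & \geq & h_0(Z|Y_1,\Delta)-h(W_e)\\
& = & h_0(W_e-\gamma W\,|\,X_1+W)-h(W_e)\\
& \geq & \tfrac12\log(1-2\gamma r+\gamma^2)-I_0(W;X_1+W).
\end{eqnarray*}
Bounding $h_0(X_1+W)$ by the cross-entropy against the density
$e^{-(|y|-a)^+}/(2a+2)$ gives
\[
I_0(W;X_1+W)=h_0(X_1+W)-\log2a
\leq\log\Big(1+\frac1a\Big)+\frac1{4a}.
\]
Since $1-2\gamma r+\gamma^2>1$, the bracket in \eqref{eq:b1} is
positive for large $a$ and small $\eta$.

\medskip
\emph{Case 2: $0<r<\gamma$.} Let $X_1=a\beta$, where $\beta$ is a
uniform sign and $a\geq2$. Take $\eta$ so small that
$|\Delta_1|,|\Delta_2|\leq1/a$. Then $\beta$ is a function of $X$. Fix
$s\in(r,\gamma)$, and put
\[
p=e^{-s^2a^2/2},\qquad \cE=\{|Y_1|\leq1/a\}.
\]
Given $X$, the event $\cE$ confines $W$ to an interval of length $2/a$
on which $a-2/a\leq|W|\leq a+2/a$. On this range, the normal density
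varies by a factor of at most $e^4$. Hence
\begin{equation}
P_0(\cE|X)\leq e^4P_0(\cE), \label{eq:ratio}
\end{equation}
and $p/P_0(\cE)\leq c(a)$ for a finite $c(a)$ that does not depend on
$\eta$.

The receiver generates a bit $V$. If $U=0$, then $V=0$. If $U=1$, then
$V=1$ with probability
\[
\epsilon\left(1+\frac{p\,\mathbf 1_{\cE}}{P_0(\cE)}\right),
\qquad\mbox{where }0<\epsilon\leq\frac1{2(1+c(a))}.
\]
Thus $P_0(V=1)=\epsilon(1+p)$, and the law of $(X,Y,Z)$ given $V=1$ is
\[
P_*=\frac{P_0+pP_1}{1+p},\qquad P_1=P_0(\,\cdot\,|\cE).
\]
The third variable in \eqref{eq:lower} is $X$ if $V=0$, and a constant
if $V=1$. The chain rule gives
\begin{eqnarray*}
I(U;Y)+I(V;X|U)+I(X;Y|U,V) & = & I(X;Y),\\
I(U,V,X;Z) & = & I(X;Z)+qI_0(V;Z|X).
\end{eqnarray*}
So the rate is $R_f+qG$, where
\[
G=\epsilon(1+p)\left[I_*(X;Z)-I_*(X;Y)\right]-I_0(V;Z|X).
\]
We have $I_*(X;Z)\geq I_*(\beta;Z)$ and
$I_*(X;Y)=I_*(\beta;Y)+I_*(\Delta;Y|\beta)$. Since $V$ is generated
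from $Y$,
\[
P_0(V=1)\,I_*(\Delta;Y|\beta)\leq I_0(\Delta;Y|\beta,V)
\leq I_0(\Delta;Y|\beta)\leq e(\eta).
\]
Therefore
\begin{equation}
G\geq\epsilon(1+p)\left[H_*(\beta|Y)-H_*(\beta|Z)\right]
-I_0(V;Z|X)-e(\eta). \label{eq:G}
\end{equation}
We estimate the three information terms in turn. The $o(\cdot)$ terms
refer to $a\to\infty$ and are uniform in $\epsilon$ and $\eta$. Let
$h_b$ be the binary entropy function.

The receiver's uncertainty is at least of order $p$. The density
$dP_*/dP_0$ is a function of $Y$, so the posterior log-odds of $\beta$
given $(Y,\Delta)$ are $2a(Y_1-\Delta_1)$ under both laws. On $\cE$,
they have magnitude at most $4$. As $P_*(\cE)\geq p/(1+p)$,
\begin{equation}
(1+p)H_*(\beta|Y)\geq(1+p)H_*(\beta|Y,\Delta)\geq c_0\,p,\qquad
c_0=h_b\Big(\frac1{1+e^4}\Big). \label{eq:e1}
\end{equation}

The eavesdropper's uncertainty is of smaller order. Estimate $\beta$
by the sign of $Z$. Under $P_0$, we have
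$\beta Z\geq\gamma a-1/a+\beta W_e$. Under $P_1$, substituting
$W=Y_1-a\beta-\Delta_1$ gives
\[
\beta Z\geq(\gamma-r)a-3/a+\sigma\beta N_0.
\]
Here $N_0$ is still standard normal and independent of $(X,W)$,
because $\cE$ depends only on $(X,W)$. For large $a$, the error
probability under $P_*$ is thus at most
\[
e^{-(\gamma a-1/a)^2/2}+p\,e^{-((\gamma-r)a-3/a)^2/(2\sigma^2)}
\leq p\,e^{-c_1a^2}
\]
for some $c_1>0$, since $s<\gamma$. Fano's inequality gives
\begin{equation}
H_*(\beta|Z)\leq h_b\big(p\,e^{-c_1a^2}\big)=o(p). \label{eq:e2}
\end{equation}

It remains to bound the cost of announcing $V$. Let
$\ell=p\,P_0(\cE|X,Z)/P_0(\cE)$, so that $\ell\leq c(a)$ and
$P_0(V=1|X,Z)=\epsilon(1+\ell)$. By $\log x\leq x-1$, the relative
entropy of a Bernoulli law with parameter $\epsilon(1+\ell)$ from one
with parameter $\epsilon$ is at most
\[
\epsilon(1+\ell)\log(1+\ell)-\epsilon\ell
+\frac{\epsilon^2\ell^2}{1-\epsilon}
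\leq\epsilon\ell\log(1+\ell)+2\epsilon^2\ell^2.
\]
Its mean under $P_0$ is an upper bound on $I_0(V;X,Z)$. Also, $\ell/p$
is the density of $(X,Z)$ under $P_1$ with respect to $P_0$. Hence
\begin{equation}
I_0(V;Z|X)\leq\epsilon p\,E_1[\log(1+\ell)]+2\epsilon^2c(a)^2.
\label{eq:e3}
\end{equation}
The density of $Z$ given $X$ and $\cE$ is at most
$1/(\sigma\sqrt{2\pi})$, while its density given $X$ alone is
$e^{-W_e^2/2}/\sqrt{2\pi}$. Bayes' rule and \eqref{eq:ratio} give
\[
\ell\leq\sigma^{-1}\exp\left(4+\tfrac12(W_e^2-s^2a^2)\right).
\]
Under $P_1$, we have $|W_e|\leq ra+1+|N_0|$. Since $r<s$, there is a
constant $c_2$, depending only on $r$ and $s$, such that
$W_e^2\leq\frac12(r^2+s^2)a^2+2c_2(1+|N_0|)^2$. Thus, under $P_1$,
\[
\ell\leq\sigma^{-1}
\exp\left(4-\tfrac14(s^2-r^2)a^2+c_2(1+|N_0|)^2\right).
\]
The logarithm of one plus the right-hand side tends to zero as
$a\to\infty$, and is bounded by a fixed quadratic function of $|N_0|$.
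By dominated convergence, $E_1[\log(1+\ell)]=o(1)$.

Substituting \eqref{eq:e1}--\eqref{eq:e3} in \eqref{eq:G}, we obtain
\[
G\geq\epsilon p\,(c_0-o(1))-2\epsilon^2c(a)^2-e(\eta).
\]
Choose $a$ large, then $\epsilon$ small, and then $\eta$ small. This
makes $G$ positive and proves \eqref{eq:strict}.
\end{appendix}

\end{document}
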